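# Reinforcement Learning and Equilibrium Stability: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possnig (2022) characterizes what competing actor-critic algorithms can learn. Up to a small bias, stable equilibria are reached with positive probability, and unstable ones with probability zero. This paper proves both conclusions directly from the updating rule, without differential inclusions or invariant manifolds. The main step compares two independent runs of the algorithms. It requires only a $C^1$ drift and noise with two moments, and it covers all Robbins–Monro stepsizes and non-hyperbolic equilibria. The original assumption on the critic's estimation error has to be strengthened: I show by example that both conclusions fail under it as written.

**JEL classification.** C62, C73, D83.

**Keywords.** Multi-Agent Reinforcement Learning, Stochastic Approximation, Unstable Equilibria, Collusion.

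## 1. Introduction

When firms leave their decisions to learning algorithms, the market outcome depends on which equilibrium of the repeated game those algorithms find. Some equilibria are competitive and others collusive. Which of them can be learned?

Possnig (2022) answers this in terms of a state-dependent best-response dynamic. His main result has two halves, his Propositions 1 and 2. Near an asymptotically stable equilibrium, policies converge with positive probability. Near a linearly unstable one, they almost surely do not remain. Both statements tolerate a small permanent bias in the critic, and they underlie his analysis of Cournot collusion.

The original proof combines three substantial theorems on stochastic approximation, due to Benaïm, Hofbauer, and Sorin (2005), Faure and Roth (2010), and Benaïm and Faure (2012). It also needs the Hartman–Grobman theorem, made uniform in the bias. This paper replaces all of these with a few inequalities and textbook facts about martingales.

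The hard half is instability. The usual approach constructs the manifold of points that fail to escape, and shows that noise pushes the process off it. I instead ask whether two independent runs can both stay near the equilibrium. Their difference follows an almost linear recursion, so an explicit function of it grows geometrically, apart from noise. Both runs can therefore stay only if a certain martingale ends up below a small positive number. A Khintchine-type inequality, proved below in a few lines, shows that this cannot have probability close to one. Lévy's zero–one law then gives the result.

I obtain the conclusions in full, but they cannot be obtained from the original hypotheses read literally. Those ask only that the critic's error vanish in probability, and Section 4 gives a game in which both halves then fail. I therefore impose explicit conditions on this error. The same example shows that the rate used for instability cannot be relaxed by a factor $\sqrt{\log\log t}$. For noise that is not i.i.d., nondegeneracy must also hold uniformly in time.

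### Relation to the Literature

Firstly, the paper belongs to the literature on avoidance of unstable equilibria. Pemantle (1990), Brandière and Duflo (1996), and Benaïm (1999) use invariant manifolds and more than one derivative of the drift. Raimond and Tarrès (2023) correct and extend the theorem of Brandière and Duflo. At saddles, their Theorem 2.2.4 assumes a Hölder derivative, more than two moments, and square-summable errors, although it needs noise in fewer directions than I do.

The closest result is that of Benaïm and Faure (2012), who need only a $C^1$ manifold and also treat larger repelling sets. Their argument compares the rescaled noise with a limiting process. They verify its hypotheses for stepsizes $1/t$, more than two moments, and a covariance depending continuously on the current iterate (Proposition 3.12 in the arXiv version). More recently, Qiu, Ma, Milzarek, and Zhang (2026) drop noise nondegeneracy by means of a pathwise Lyapunov–Perron construction. They require a starting point with a density and invertible updates, neither of which is assumed here.

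Secondly, the individual tools are borrowed. Jin et al. (2017) compare two trajectories near a saddle in their study of perturbed gradient descent. Functions that grow on a cone are the classical instability device of Chetaev (1961), and the reduction through Lévy's law is standard in the work above. Lemma 2 is a variant of known martingale inequalities of Marcinkiewicz–Zygmund type (see Gundy (1967)). Its proof uses the complex product of Salem and Zygmund (1947) and McLeish (1974). The stable half follows the classical reasoning of Kushner and Clark (1978), with the attainability idea of Benaïm (1999). My contribution is the two-run proof of Proposition 2, which I have not seen elsewhere.

Section 2 sets out the model, Section 3 states the results, and Section 4 contains the counterexamples. Section 5 concludes, and Appendix A gives complete proofs. All comments on Possnig (2022) concern the version dated September 28, 2022.

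## 2. Multi-Agent Reinforcement Learning

Finitely many algorithms play a discounted game on a finite state space $S$. A policy assigns a real action to each state, so a policy profile is a vector $\rho\in\mathbb R^d$. Under actor-critic Q-learning (ACQ), algorithm $i$ holds an estimate $Q^i_t$ of its action-value function and updates by

$$\rho^i_{t+1}(s)\in\rho^i_t(s)+\alpha_t\Big[\arg\max_q Q^i_t(s,q)-\rho^i_t(s)+M^i_{t+1}(s)\Big].$$

With an exact critic, the mean direction of movement is $F(\rho)=B(\rho)-\rho$, where $B$ stacks the stationary best responses.

Fix a rest point $\rho^*$ of $F$, and suppose, as Possnig does, that $F$ is single-valued and $C^1$ on an open neighborhood $\mathcal N$ of $\rho^*$. Nothing else about $F$ will be used, so his gradient-type algorithms are covered too. Let $\mathcal B^1_\gamma$ be the set of $C^1$ maps $g$ with $\sup|g|+\sup\|Dg\|\le\gamma$.

**Definition 1.** A *learning process with bias* $g$ satisfies

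$$\rho_{t+1}=\rho_t+\alpha_t\,[h_t+M_{t+1}],\qquad h_t=F(\rho_t)+g(\rho_t)+e_t\ \text{ whenever }\rho_t\in\mathcal N, \tag{1}$$

where $\rho_t,h_t,M_t$ are adapted to a filtration $(\mathcal F_t)$. When $\rho_t\notin\mathcal N$, the direction $h_t$ is arbitrary and I set $e_t=0$.

Thus $g$ is the permanent part of the critic's error, measured by its effect on the update, and $e_t$ is the transient part. Outside $\mathcal N$, best responses may be multi-valued and selected in any adapted way. The first assumption is taken from Possnig and holds throughout.

**Assumption 1.** The stepsizes $\alpha_t>0$ are deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. For some constant $\sigma$, almost surely,
$$\mathbb E[M_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[|M_{t+1}|^2\mid\mathcal F_t]\le\sigma^2,\qquad \sup_t|\rho_t|<\infty.$$

In the next two assumptions, part (a) is used only for stable equilibria and part (b) only for unstable ones.

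**Assumption 2 (Exploration).**

(a) For every $t$ and every neighborhood $O$ of $\rho^*$, $P[\rho_{t+1}\in O\mid\mathcal F_t]>0$ almost surely.

(b) There is $b>0$ such that, whenever $\rho_t\in\mathcal N$, we have $\mathbb E[\,|\langle v,M_{t+1}\rangle|\mid\mathcal F_t]\ge b$ for all unit vectors $v$.

Part (a) holds for noise with full support, and is the support condition invoked in Possnig's Lemma 10. For the i.i.d. noise under which his two propositions are stated, part (b) is equivalent to a positive definite covariance, by compactness of the unit sphere. For martingale noise, Hölder's inequality yields it from uniformly positive definite conditional covariances and a bounded conditional moment of order above two.

**Assumption 3 (Transient error).**

(a) $|e_t|\le\varepsilon_t$, where the sequence $(\varepsilon_t)$ is $\mathcal F_0$-measurable (for instance deterministic) and tends to zero almost surely.

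(b) Almost surely, $|e_t|\le o(\sqrt{\alpha_t})+\kappa_t$ for some random sequence with $\sum\kappa_t^2<\infty$.

This replaces the original requirement that the error be $o_P(1)$. Possnig's proofs absorb the estimation error into the noise term. If that error really is a martingale difference of bounded conditional variance, it can be counted in $M_{t+1}$ here, and Assumption 3 holds with $e_t=0$.

## 3. Limiting Behavior

**Definition 2.** The *limit set* $L_{S,g}$ is the set of subsequential limits of $(\rho_t)$. The rest point $\rho^*$ is *asymptotically stable* if every eigenvalue of $DF(\rho^*)$ has negative real part. It is *linearly unstable* if some eigenvalue has positive real part.

**Proposition 1.** *Suppose $\rho^*$ is asymptotically stable. For every sufficiently small $\gamma$, each $g\in\mathcal B^1_\gamma$ determines a zero $\rho^g$ of $F+g$ with these properties:*

1. $\sup_{g\in\mathcal B^1_\gamma}|\rho^g-\rho^*|=O(\gamma)$.
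2. *Under Assumptions 2(a) and 3(a), $P[L_{S,g}=\{\rho^g\}]>0$.*

**Proof Sketch of Proposition 1.** In a suitable norm, the noiseless update is a contraction of a ball around $\rho^*$, and $\rho^g$ is its fixed point. Adding all future noise to $\rho_t$ cancels the noise in (1). If the process is near $\rho^*$ at a late date and the remaining noise is small, the contraction takes it to $\rho^g$. The full proof is in Appendix A.2.

**Corollary 1.** *Suppose in addition that $\rho^*$ is an interior equilibrium, action sets are compact, and discounted payoffs are continuous in the profile. Then $\rho^g$ is an $\varepsilon$-equilibrium, with $\varepsilon\to0$ uniformly in $g$ as $\gamma\to0$.*

*Proof.* The largest gain from a unilateral deviation is continuous in the profile and vanishes at $\rho^*$. Apply part 1. □

**Proposition 2.** *Suppose $\rho^*$ is linearly unstable, and let Assumptions 2(b) and 3(b) hold. There are $\bar\gamma>0$ and an open neighborhood $O$ of $\rho^*$, depending only on $F,\rho^*,\sigma,b$, such that for all $\gamma\le\bar\gamma$ and $g\in\mathcal B^1_\gamma$,*
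$$P[L_{S,g}\subset O]=0.$$

**Proof Sketch of Proposition 2.** If staying near $\rho^*$ has positive probability, then after some histories it is nearly certain. Continue from such histories twice, independently. Split the difference $z$ of the two runs into an expanding part $z^+$ and a remainder $z^-$, and consider
$$V(z)=|z^+|-\eta\sqrt{s^2+|z^-|^2},$$
where $s$ measures the noise still to come and $\eta$ is small. The discounted value of $V$ starts above $-2\eta s$. Its increments dominate those of a martingale of size $s$, up to losses totaling order $\eta s$. If both runs stay, the discounted value tends to zero, so the martingale ends below a level of order $\eta s$. For small $\eta$ this cannot be nearly certain. The full proof is in Appendix A.3.

Eigenvalues on the imaginary axis are permitted in Proposition 2. The original statement also permits them, but its Hartman–Grobman argument does not.

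## 4. Examples: Why the Assumptions Were Changed

Consider one state and two players, with actions in $[-1,1]$ and payoffs
$$u^i(q_i,q_{-i})=-(q_i-\tanh 2q_{-i})^2.$$
The same formula applies when exploration moves a policy outside the interval. Then
$$F(\rho^1,\rho^2)=(\tanh 2\rho^2-\rho^1,\ \tanh 2\rho^1-\rho^2).$$

The origin is a linearly unstable equilibrium, with eigenvalues $1$ and $-3$. If $x>0$ solves $x=\tanh2x$, then $(x,x)$ is asymptotically stable, because strict concavity puts the best-response slope there in $(0,1)$. Take $\alpha_t=1/(t+1)$ and $g=0$.

**Example 1 (A vanishing error is not enough).** Let the noise be i.i.d. standard normal, and let both critics be $Q^i_t(q)=-q^2$ at all dates. ACQ then gives
$$\rho_t=(M_1+\dots+M_t)/t\to0\quad\text{almost surely.}$$
The true action-value function is $Q^{i*}(q,\rho_t^{-i})=-(q-\tanh 2\rho^{-i}_t)^2$, since the optimal continuation value is zero. Hence $Q^i_t-Q^{i*}\to0$ almost surely, uniformly in $q$, and Possnig's Assumptions 2–5 hold.

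Yet the unstable equilibrium is learned with probability one, and nothing near $(x,x)$ is ever learned. So both propositions fail without a further condition on the error. Moreover, the law of the iterated logarithm gives
$$|e_t|\le2|\rho_t|=O\big(\sqrt{\alpha_t\log\log t}\big)\quad\text{almost surely.}$$
This rate therefore cannot replace $o(\sqrt{\alpha_t})$ in Assumption 3(b).

**Example 2 (Positive definite covariance is not enough).** The wider class in Possnig's Appendix A allows martingale noise with bounded variance and positive definite covariance. Take exact critics, $\rho_0=0$, and independent shocks. Let $M_{t+1}$ be $2^{t+2}$ times a standard normal vector with probability $4^{-(t+2)}$, and zero otherwise. Each shock has identity covariance. With probability at least $11/12$ all shocks vanish, and the process stays at the unstable origin. Assumption 2(b) excludes this.

## 5. Conclusion

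The link between stability and learning can be read off the updating rule. At a stable equilibrium the update contracts. At an unstable one it amplifies the difference between two independent runs, so they cannot both be nearly sure to stay. For applications to collusion, the eigenvalue test is justified once the critic's transient error is controlled as in Assumption 3. Example 1 shows that this needs checking, since a critic can become accurate simply by holding play where its estimate happens to be right.

## Appendix A. Proofs

### A.1. Preliminaries

I use the contraction mapping theorem and three facts about martingales:

- An $L^2$-bounded martingale converges almost surely and in $L^2$.
- Such a martingale $(Z_t)$ satisfies Kolmogorov's inequality, $P[\sup_t|Z_t|\ge a]\le\sup_t\mathbb EZ_t^2/a^2$. The same holds for vectors, and conditionally on the initial $\sigma$-field.
- Lévy's law: $P[G\mid\mathcal F_n]\to\mathbf 1_G$ almost surely for $G\in\sigma(\bigcup_n\mathcal F_n)$.

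Write $A=DF(\rho^*)$ and $f=F+g$. Let $\lambda\in\mathbb R$ differ from the real part of every eigenvalue of $A$. Decompose $\mathbb R^d=E^+\oplus E^-$ into the $A$-invariant subspaces belonging to real parts above and below $\lambda$, and write $z=z^++z^-$.

**Lemma 1.** *There are $c>0$ and an inner product with $E^+\perp E^-$ such that, for all small $\alpha>0$ and all $z$,*
$$|(I+\alpha A)z^+|\ge(1+(\lambda+2c)\alpha)|z^+|,\qquad |(I+\alpha A)z^-|\le(1+(\lambda-2c)\alpha)|z^-|.$$

*Proof.* Put $D=A-\lambda I$. On $E^\pm$ define $\langle x,y\rangle=\int_0^\infty (e^{\mp uD}x)\cdot (e^{\mp uD}y)\,du$, and declare the two spaces orthogonal. Integrating the derivative of the integrand gives $\pm\langle z,Dz\rangle=\tfrac12\,z\cdot z\ge3c|z|^2$ on $E^\pm$, for some $c>0$. Finally, $|z+\alpha Az|=1+\alpha\langle z,Az\rangle+O(\alpha^2)$ uniformly over unit vectors $z$. □

Each proof below uses this inner product, which changes $\sigma$, $b$, $\gamma$ and the error bounds only by fixed factors. By continuity of $DF$ and the mean value inequality, for each $\epsilon>0$ there is a closed ball $U\subset\mathcal N$ centered at $\rho^*$ such that, for all small $\gamma$ and all $g\in\mathcal B^1_\gamma$,

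$$|f(x)-f(y)-A(x-y)|\le\epsilon|x-y|\qquad(x,y\in U). \tag{2}$$

### A.2. Proof of Proposition 1

Apply Lemma 1 with $\lambda=0$, so that $E^-=\mathbb R^d$. Take $\epsilon=c$ in (2), let $r$ be the radius of $U$, and take $\gamma$ so small that $|g(\rho^*)|\le cr/5$.

For small $\alpha$, the map $x\mapsto x+\alpha f(x)$ is $(1-c\alpha)$-Lipschitz on $U$ and moves $\rho^*$ by $\alpha|g(\rho^*)|$. It therefore maps $U$ into itself. Its fixed point $\rho^g$ is the unique zero of $f$ in $U$, and
$$|\rho^g-\rho^*|\le|g(\rho^*)|/c\le r/5.$$
This proves part 1.

For part 2, let $T_t=\sum_{k\ge t}\alpha_kM_{k+1}$, which exists and tends to zero almost surely. The sequence $y_t=\rho_t+T_t$ satisfies $y_{t+1}=y_t+\alpha_th_t$. Let $K\ge c$ be a Lipschitz constant of $f$ on $U$, and put $d_t=|y_t-\rho^g|$. For large $t$, whenever $\rho_t,y_t\in U$,

$$d_{t+1}\le(1-c\alpha_t)d_t+\alpha_t\big(K|T_t|+\varepsilon_t\big). \tag{3}$$

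Set $a=cr/(5(K+1))\le r/5$, fix a large $n$, and consider the event
$$\Big\{\sup_{t\ge n}\varepsilon_t\le a\Big\}\cap\Big\{|\rho_n-\rho^*|\le r/5\Big\}\cap\Big\{\sup_{t\ge n}|T_t|\le a\Big\}.$$
The first set lies in $\mathcal F_0$ and has positive probability. The second has positive probability given $\mathcal F_{n-1}$, by Assumption 2(a). By Kolmogorov's inequality, the third has probability at least $1-4\sigma^2a^{-2}\sum_{t\ge n}\alpha_t^2>0$ given $\mathcal F_n$. So the intersection has positive probability.

On this event $d_n\le3r/5$. If $d_t\le3r/5$, then $y_t,\rho_t\in U$, and (3) gives $d_{t+1}\le3r/5$. Hence (3) holds for all $t\ge n$.

For any $\delta>0$, eventually $K|T_t|+\varepsilon_t\le c\delta$, and then $(d_{t+1}-\delta)_+\le(1-c\alpha_t)(d_t-\delta)_+$. Since $\sum\alpha_t=\infty$, it follows that $d_t\to0$. Thus $\rho_t\to\rho^g$. ■

### A.3. Proof of Proposition 2

The following lemma is where exploration enters. Write $\mathbb E_t$ for conditional expectation at date $t$.

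**Lemma 2.** *Let $(X_{t+1})_{t\ge n}$ be real martingale differences, bounded in $L^2$, and let $b>0$. Suppose each event $J_t=\{\mathbb E_t|X_{t+1}|\ge b\}$ has probability at least $15/16$. If the constants $\beta_t$ satisfy $\sum_{t\ge n}\beta_t^2=1$, then $Z=\sum_{t\ge n}\beta_tX_{t+1}$ satisfies $\mathbb EZ_+\ge b/32$.*

*Proof.* Define $\theta_{t+1}=0$ off $J_t$, and on $J_t$ put
$$\theta_{t+1}=\frac{b}{\mathbb E_t|X_{t+1}|}\big(\operatorname{sgn}X_{t+1}-\mathbb E_t\operatorname{sgn}X_{t+1}\big).$$
Then $|\theta_{t+1}|\le2$, $\mathbb E_t\theta_{t+1}=0$, and $\mathbb E_t[\theta_{t+1}X_{t+1}]=b\mathbf 1_{J_t}$.

The complex martingale $R_t=\prod_{n\le k<t}(1+\mathrm i\beta_k\theta_{k+1})$ has mean $1$ and modulus at most $\exp(2)<8$. Hence $\operatorname{Re}\mathbb E[R_t\mathbf 1_{J_t}]\ge1-8/16=1/2$. For the partial sums $Z_t=\sum_{n\le k<t}\beta_kX_{k+1}$, orthogonality of martingale increments gives
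$$8\,\mathbb E|Z_t|\ge\operatorname{Im}\mathbb E[Z_tR_t]=b\sum_{n\le k<t}\beta_k^2\operatorname{Re}\mathbb E[R_k\mathbf 1_{J_k}]\ge\frac b2\sum_{n\le k<t}\beta_k^2.$$
Let $t\to\infty$. Since $\mathbb EZ=0$, we get $\mathbb EZ_+=\frac12\mathbb E|Z|\ge b/32$. □

Choose $\lambda>0$ below the largest real part of an eigenvalue of $A$ and different from all the real parts. Then $E^+\ne\{0\}$. Apply Lemma 1, decreasing $c$ so that $2c\le\lambda$. Put $C=6+4\sqrt{3/\lambda}$, and fix $\eta\in(0,1/16]$ with

$$(C+3\sigma^2)\eta+2\sigma\sqrt{2\eta}<b/32. \tag{4}$$

Take $U$ and $\bar\gamma$ from (2) with $\epsilon=c\eta$, and let $O$ be the interior of $U$.

Suppose that $P[L_{S,g}\subset O]>0$. A bounded sequence with limit set in $O$ eventually stays in $U$. By Assumption 3(b), the sequence $(|e_t|-\eta\sqrt{\alpha_t})_+$ is almost surely square-summable. So for some $t_0$ the event
$$G=\Big\{\rho_t\in U\text{ for all }t\ge t_0,\quad\sum_{t\ge t_0}\big(|e_t|-\eta\sqrt{\alpha_t}\big)_+^2\le\eta^2\Big\}$$
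has positive probability.

**1) A starting date and a scale.** Define $s_n>0$ by
$$s_n^2=\sum_{t\ge n}\alpha_t^2\prod_{k=n}^t(1+\lambda\alpha_k)^{-2}.$$
Since $s_n\to0$, infinitely many $n$ satisfy $s_n=\max_{t\ge n}s_t$. Fix such an $n\ge t_0$, large enough that:

- for all $t\ge n$, Lemma 1 applies to $\alpha_t$, and $\lambda\alpha_t\le1$;
- the event $\{P[G\mid\mathcal F_n]\ge1-\eta\}$ has positive probability, which is possible by Lévy's law.

From now on, sums run over $t\ge n$. Set
$$s=s_n,\qquad\pi_t=\prod_{k=n}^{t-1}(1+\lambda\alpha_k)^{-1},\qquad\beta_t=\pi_{t+1}\alpha_t/s.$$
Then $\sum\beta_t^2=1$, $\pi_t\to0$, and $\sum\lambda\alpha_t\pi_{t+1}=\sum(\pi_t-\pi_{t+1})=1$.

Multiply the identity $\alpha_t^2=(1+\lambda\alpha_t)^2s_t^2-s_{t+1}^2$ by $\pi_{t+1}$ and sum. Using $s_t\le s$ and $\pi_t\le2\pi_{t+1}$,

$$\sum\pi_{t+1}\alpha_t^2=s^2+\sum\lambda\alpha_t\pi_ts_t^2\le3s^2. \tag{5}$$

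By Cauchy–Schwarz and (5), on $G$ we have

$$\sum\beta_t|e_t|\le\eta+\frac\eta s\Big(\sum\pi_{t+1}\alpha_t\Big)^{1/2}\Big(\sum\pi_{t+1}\alpha_t^2\Big)^{1/2}\le\eta\big(1+\sqrt{3/\lambda}\big). \tag{6}$$

**2) Two runs.** Cover $\mathbb R^d$ by countably many balls of diameter $s$. For one of them, the event $H\in\mathcal F_n$ that $\rho_n$ lies in this ball and $P[G\mid\mathcal F_n]\ge1-\eta$ has positive probability.

Work henceforth under $P[\,\cdot\mid H]\otimes P[\,\cdot\mid H]$, with the filtration $(\mathcal F_t\otimes\mathcal F_t)_{t\ge n}$. Primes denote the second run. Given the joint history at $t\ge n$, the shocks $M_{t+1}$ and $M'_{t+1}$ are independent and retain their original conditional laws. The event $\Gamma$ that $G$ occurs in both runs has probability at least $1-2\eta$. Write
$$z_t=\rho_t-\rho_t',\qquad\bar z_t=z_t+\alpha_t(h_t-h_t'),\qquad\xi_{t+1}=M_{t+1}-M'_{t+1}.$$
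Then $|z_n|\le s$, $z_{t+1}=\bar z_t+\alpha_t\xi_{t+1}$, and $\mathbb E|\xi_{t+1}|^2\le2\sigma^2$.

**3) One step of the difference.** Put $m(z)=\sqrt{s^2+|z^-|^2}$ and $V(z)=|z^+|-\eta\,m(z)$. The function $V$ is $2$-Lipschitz, and $V(z_n)\ge-2\eta s$.

Consider first the drift. Since $\lambda\ge2c$, Lemma 1 gives $m((I+\alpha_tA)z)\le(1+(\lambda-2c)\alpha_t)\,m(z)$. Together with its bound on $z^+$, and with $|z^+|+\eta\,m(z)\ge\eta|z|$, this yields
$$V((I+\alpha_tA)z)\ge(1+\lambda\alpha_t)V(z)+2c\eta\,\alpha_t|z|.$$
On $\Gamma$, (2) shows that $\bar z_t$ lies within $\alpha_t(c\eta|z_t|+|e_t|+|e_t'|)$ of $(I+\alpha_tA)z_t$. Therefore, on $\Gamma$,

$$V(\bar z_t)\ge(1+\lambda\alpha_t)V(z_t)-2\alpha_t(|e_t|+|e'_t|). \tag{7}$$

Consider next the noise. Let $u(z)=z^+/|z^+|$, or a fixed unit vector of $E^+$ if $z^+=0$. For any $z$ and $y$,
$$|z^++y^+|\ge|z^+|+\langle u(z),y\rangle,$$
$$m(z+y)\le m(z)+\frac{m(z+y)^2-m(z)^2}{2m(z)}\le m(z)+\frac{\langle z^-,y\rangle}{m(z)}+\frac{|y|^2}{2s}.$$
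Put $w_t=u(\bar z_t)-\eta\,\bar z_t^-/m(\bar z_t)$ and $X_{t+1}=\langle w_t,\xi_{t+1}\rangle$. The last two inequalities give

$$V(z_{t+1})\ge V(\bar z_t)+\alpha_tX_{t+1}-\frac{\eta\,\alpha_t^2|\xi_{t+1}|^2}{2s}. \tag{8}$$

The vector $w_t$ is known at date $t$, and $1\le|w_t|^2\le2$ because $E^+\perp E^-$. So the $X_{t+1}$ are martingale differences with $\mathbb EX_{t+1}^2\le4\sigma^2$. In particular, $Z=\sum\beta_tX_{t+1}$ converges and $\mathbb EZ^2\le4\sigma^2$.

**4) The contradiction.** Combine (7) and (8), multiply by $\pi_{t+1}/s$, and sum. The terms $\pi_tV(z_t)$ telescope. On $\Gamma$ they tend to zero, because $z_t$ is bounded. With (6) and $V(z_n)\ge-2\eta s$, this leaves
$$Z\le\eta\Big(C+\frac1{2s^2}\sum\pi_{t+1}\alpha_t^2|\xi_{t+1}|^2\Big)\qquad\text{on }\Gamma.$$
The right side is nonnegative, and by (5) its expectation is at most $(C+3\sigma^2)\eta$. Applying Cauchy–Schwarz on the complement of $\Gamma$, and then (4),
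$$\mathbb EZ_+\le(C+3\sigma^2)\eta+2\sigma\sqrt{2\eta}<b/32.$$

On the other hand, integrate out the centered shock $M'_{t+1}$ and apply Jensen's inequality. By Assumption 2(b) and $|w_t|\ge1$,
$$\mathbb E_t|X_{t+1}|\ge\mathbb E_t|\langle w_t,M_{t+1}\rangle|\ge b\qquad\text{on }\{\rho_t\in\mathcal N\}.$$
This event has probability at least $1-\eta\ge15/16$. Lemma 2 therefore gives $\mathbb EZ_+\ge b/32$, a contradiction. ■

**Remark 1.** The bias entered this proof only through (2). Proposition 2 therefore remains true when $g$ is replaced by any deterministic sequence $g_t\in\mathcal B^1_{\bar\gamma}$. Estimation errors of that form need no rate, and need not even converge.
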